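\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\range}{range}
\newcommand{\cond}{\kappa_2}
\newcommand{\ur}{\mathbf{u}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\smax}{\overline{\sigma}}
\newcommand{\smin}{\underline{\sigma}}

\title{Structured Ill-Conditioning of Condensed KKT Matrices\\ for Degenerate Nonlinear Programs}
\author{Claude}
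\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the matrices factorized by HyKKT and LiftedKKT, two condensed-space interior-point methods used on GPUs. Pacaud, Shin, Montoison, Schanen and Anitescu showed that their spectrum splits into a large and a small part, assuming independent active gradients, strict complementarity, second-order sufficiency and centered iterates. We remove the first two assumptions simultaneously. We also determine the order of every eigenvalue and locate the invariant subspaces at every spectral gap. The known bound on the subspaces survives the loss of either assumption. When both fail, it is replaced by its square root, which is sharp. Centrality can be dropped if and only if the constraints have constant rank. Second-order sufficiency keeps the condensed matrix uniformly positive definite with up to two weakly active constraints, but not with three. As consequences, we count the outlying eigenvalues of the Schur complement in HyKKT and tighten its rounding-error bound. For LiftedKKT, we show that the condition number has order $\Xi/\tau^2$ while the duality measure $\Xi$ exceeds the relaxation parameter $\tau$.
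\end{abstract}

\section{Introduction}
Interior-point methods (IPMs) run efficiently on GPUs when their linear systems can be factorized without numerical pivoting. HyKKT~\cite{regev} and LiftedKKT~\cite{shin} achieve this by reducing the Karush--Kuhn--Tucker (KKT) system to a positive definite \emph{condensed} matrix. That matrix becomes severely ill-conditioned near a solution, so the accuracy of both methods depends on the structure of its spectrum. This structure has been described for regular solutions. However, robustness on degenerate problems and at tight tolerances remains a recognized weakness of condensed-space methods~\cite{madncl,overview}. We briefly review three lines of work related to this question.

\paragraph{Structured ill-conditioning at regular solutions.}
M.~H.~Wright~\cite{mwright94,mwright98} related the invariant subspaces of the barrier Hessian and of the condensed matrix to the row space and the null space of the active Jacobian. Pacaud et al.~\cite[Section~4.2]{pacaud} extended this analysis to the matrix $K_\gamma$ of HyKKT, in which the equality constraints are penalized with a parameter $\gamma$. Their theorem is our starting point. It assumes the linear independence constraint qualification (LICQ), strict complementarity (SCS), second-order sufficiency (SOSC) and centrality. Let $\Xi$ be the duality measure, let $\ell$ be the number of equalities and active inequalities, and set
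\[
  \smin := \min(\gamma, \Xi^{-1}) \;, \qquad \smax := \max(\gamma,\Xi^{-1}) \;.
\]
The theorem gives $\ell$ eigenvalues with orders between $\smin$ and $\smax$, and $n-\ell$ eigenvalues of order one. It locates the two associated invariant subspaces up to $O(\smin^{-1})$.

\paragraph{Interior-point methods at degenerate solutions.}
For problems with inequalities only, S.~J.~Wright~\cite{swright01} analyzed the condensed system with LICQ weakened to the Mangasarian--Fromovitz constraint qualification (MFCQ). That analysis still requires SCS. Without SCS, estimates on the position of the iterates are available under MFCQ~\cite{swright01,wrightorban}. We are not aware of a spectral description of the condensed matrix that dispenses with both constraint qualifications and SCS.

\paragraph{Matrices with widely varying weights.}
For a fixed matrix $J$, several properties of $J^\top DJ$ hold uniformly over all positive diagonal matrices $D$. The associated scaled projections are bounded~\cite{stewart89,todd}, and a basis of maximum weight is a uniformly good preconditioner~\cite{mot}. Sorting the weights also yields robust preconditioners for sums of semidefinite penalties~\cite{bhattacharjee}. Componentwise estimates for the eigenvectors of graded matrices appear in~\cite{barlow,stewart01}. We borrow the maximum-weight basis from~\cite{mot}. The new difficulty is that the Jacobian of a nonlinear program moves with the iterate and may lose rank in the limit, while the weights diverge.

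\subsection{Contributions}
\begin{enumerate}
\item We compare the condensed matrix with an explicit model matrix (Theorem~\ref{thm:main}). This gives the order of each eigenvalue, a bound on each component of each eigenvector, and the invariant subspaces at each gap. At centered iterates with $\gamma=O(\Xi^{-1})$, SOSC is the only regularity condition needed. The parameter $\gamma$ is unrestricted if the equality Jacobian has constant rank. Under the constant rank constraint qualification, the result holds without centrality, SCS or SOSC.
\item We prove that SOSC bounds the small eigenvalues away from zero when at most two constraints are weakly active, with no constraint qualification (Theorem~\ref{thm:pos}). Together, the two theorems contain the theorem of~\cite{pacaud} (Corollary~\ref{cor:clusters}).
\item For HyKKT, we show that the Schur complement has one outlying eigenvalue per linear dependency between the equalities and the strongly active inequalities (Proposition~\ref{prop:schur}). Its rounding error is bounded in~\cite{pacaud} by $O(\ur)$, where $\ur$ is the unit roundoff. We improve this bound to $O(\Xi\ur)$ under weaker assumptions (Proposition~\ref{prop:round}).
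\item For LiftedKKT, we obtain the order of the condition number uniformly in the relaxation parameter (Proposition~\ref{prop:lifted}).
\end{enumerate}
Section~\ref{sec:sharp} shows that the exponents are optimal and examines the need for the remaining assumptions.

\subsection{Notations}
Norms are Euclidean unless stated otherwise, and $\cond(M)=\|M\|\|M^{-1}\|$. The $j$-th largest singular value of $M$ is $\sigma_j(M)$, with $\sigma_j(M)=0$ if $j$ exceeds a dimension of $M$. The submatrix formed by the rows in $\cL$ is $M_\cL$. We write $a=O(b)$ if $\|a\|\le \text{const}\cdot b$. For nonnegative scalars, $a=\Theta(b)$ means that $a=O(b)$ and $b=O(a)$. The constants may depend on the problem (including its dimensions), on the solution, and on the constants in the hypotheses. They never depend on the iterate or on $\Xi$, $\gamma$, $\tau$, $\ur$.

\section{Primal-dual interior-point method}
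Section~\ref{sec:problem} introduces the problem and the regularity conditions, and Section~\ref{sec:condensed} defines the condensed matrices. We keep the notation of~\cite{pacaud} where possible.

\subsection{Problem formulation and KKT conditions}
\label{sec:problem}
For twice continuously differentiable functions $f$, $g$ and $h$, consider
\begin{equation}
  \label{eq:nlp}
  \min_{x\in\mathbb{R}^n,\ s\in\mathbb{R}^{m_i}} f(x)
  \quad\text{subject to}\quad g(x)=0\;,\quad h(x)+s=0\;,\quad s\ge0\;,
\end{equation}
with $m_e$ equalities and $m_i$ inequalities. With $p:=(x,s,y,z)$, the Lagrangian is
\[
  L(p,v)=f(x)+y^\top g(x)+z^\top(h(x)+s)-v^\top s \;.
\]
We fix a KKT point $(p^\star,v^\star)$, that is, a solution of
\[
  \nabla_pL=\big(\nabla_xL,\ z-v,\ g(x),\ h(x)+s\big)=0\;,\qquad 0\le s\perp v\ge0\;.
\]
The set of multipliers at $x^\star$ may be unbounded.

Let $W=\nabla^2_{xx}L$, and let $G$ and $H$ be the Jacobians of $g$ and $h$ at $x$. We stack $G$ and $H$ into a matrix $J$ with rows $a_i^\top$. A star denotes evaluation at the KKT point. The equalities are indexed by $\cE$. The inequalities are partitioned into the strongly active, weakly active and inactive sets
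\[
  \cB_+=\{i: v_i^\star>0\}\;,\qquad \cB_0=\{i: v_i^\star=s_i^\star=0\}\;,\qquad \cN=\{i:s_i^\star>0\}\;.
\]
We set $\cB=\cB_+\cup\cB_0$, $A=J_{\cE\cup\cB}$, $A_+=J_{\cE\cup\cB_+}$, and
\[
  r_g=\rank G^\star\;,\qquad r_h=\rank J^\star_{\cB_+}\;,\qquad r=\rank A_+^\star\;.
\]
The following conditions are assumed only where they are mentioned.
\begin{itemize}
\item LICQ: $A^\star$ has full row rank.
\item Constant rank constraint qualification (CRCQ)~\cite{janin}: for each $\cL\subseteq\cE\cup\cB$, the rank of $J_\cL$ is constant for $x$ near $x^\star$. This holds under LICQ, and also for affine constraints.
\item SCS: $\cB_0=\emptyset$.
\item SOSC: $\xi^\top W^\star\xi>0$ for each nonzero $\xi$ in the critical cone $\mathcal{C}=\{\xi: A_+^\star\xi=0,\ J^\star_{\cB_0}\xi\le0\}$.
\item Strong SOSC (SSOSC): $\xi^\top W^\star\xi>0$ for each nonzero $\xi\in\Ker A_+^\star$.
\end{itemize}
The last two conditions coincide under SCS.

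The analysis is local. An \emph{iterate} is any point with $(s,v)>0$ and $\|(p,v)-(p^\star,v^\star)\|_\infty\le\varepsilon$. All statements hold for a sufficiently small constant $\varepsilon>0$, and $o(\cdot)$ refers to $\varepsilon\to0$.

\subsection{Condensed KKT matrices}
\label{sec:condensed}
Let $D_s=\diag(v_i/s_i)$. Both methods factorize a matrix of the form
\begin{equation}
  \label{eq:K}
  K_\Gamma := W+H^\top D_sH+G^\top\Gamma G = W+\sum_i d_i\,a_ia_i^\top\;,
\end{equation}
where $\Gamma$ is a positive diagonal matrix. Here $d_i=\Gamma_{ii}$ for an equality and $d_i=v_i/s_i$ for an inequality.

\paragraph{Golub \& Greif strategy: HyKKT.}
HyKKT~\cite{golub,regev} takes $\Gamma=\gamma I$, and we then write $K_\gamma$. It computes the step in $y$ by the conjugate gradient method, applied to the Schur complement $S_\gamma:=GK_\gamma^{-1}G^\top$.

\paragraph{Equality relaxation strategy: LiftedKKT.}
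LiftedKKT~\cite{shin} replaces $g(x)=0$ by $g(x)+\chi=0$ with $-\tau\le\chi_i\le\tau$, for some $\tau\in(0,1]$. Let $s_i^\pm=\tau\pm\chi_i>0$ be the distances to the two bounds and $v_i^\pm>0$ their multipliers. The condensed matrix $K_\tau$ is~\eqref{eq:K} with
\begin{equation}
  \label{eq:Gammatau}
  \Gamma_{ii}=v_i^+/s_i^+ + v_i^-/s_i^-\;.
\end{equation}

\section{Conditioning of the condensed KKT system}
We first estimate the weights $d_i$ near a degenerate solution (\S\ref{sec:central}). We then describe the spectrum of $K_\Gamma$ (\S\ref{sec:structure}) and apply the description to the two methods (\S\ref{sec:methods}).

\subsection{Centrality conditions}
\label{sec:central}
Fix constants $C>0$ and $0<\alpha\le\beta$. An iterate is \emph{centered} at level $\Xi\in(0,\varepsilon]$ if
\begin{equation}
  \label{eq:central}
  \|\nabla_pL(p,v)\|\le C\,\Xi\;,\qquad \alpha\,\Xi\le s_iv_i\le\beta\,\Xi\quad\text{for all } i\;.
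\end{equation}
For $\Xi=s^\top v/m_i$ and $\beta=m_i$, these are the conditions used in~\cite{pacaud,swright01}.

The distance estimates in the next proposition are known. They are proved under MFCQ in~\cite[Lemma~3.1, Theorem~3.3]{swright01}, and they follow in general from the error bound of~\cite{hager}. We include a short proof, as we reuse its equations. The estimate on $\cB_0$ is the one that lets us remove SCS; see~\cite{wrightorban} for related results on barrier minimizers under MFCQ.

\begin{proposition}
  \label{prop:central}
  Suppose SOSC holds. Every centered iterate satisfies $x-x^\star=O(\Xi^{1/2})$, and $x-x^\star=O(\Xi)$ if SCS holds. Moreover,
  \begin{equation}
    \label{eq:d}
    d_i=\Theta(\Xi^{-1})\ \ (i\in\cB_+)\;,\qquad d_i=\Theta(1)\ \ (i\in\cB_0)\;,\qquad d_i=\Theta(\Xi)\ \ (i\in\cN)\;.
  \end{equation}
\end{proposition}
\begin{proof}
  On $\cB_+$ we have $v_i=\Theta(1)$, hence $s_i=\Theta(\Xi)$. On $\cN$ we have $s_i=\Theta(1)$, hence $v_i=\Theta(\Xi)$. This proves~\eqref{eq:d} on these two sets.

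  Let $\Delta=x-x^\star$, $\delta=\|\Delta\|$ and $\eta=(y,v)$. Since $z=v+O(\Xi)$, Taylor expansions in~\eqref{eq:central} give
  \begin{align}
    W^\star\Delta+J^{\star\top}(\eta-\eta^\star)&=O(\Xi)+o(\delta)\;, \label{eq:T1}\\
    J^\star\Delta+(0,\ s-s^\star)&=O(\Xi+\delta^2)\;. \label{eq:T2}
  \end{align}
  We multiply~\eqref{eq:T1} by $\Delta^\top$ and~\eqref{eq:T2} by $(\eta-\eta^\star)^\top$, and subtract. As $(v-v^\star)^\top(s-s^\star)\le v^\top s=O(\Xi)$, we obtain
  \begin{equation}
    \label{eq:T3}
    \Delta^\top W^\star\Delta\le O(\Xi)+o(\delta^2)\;.
  \end{equation}
  Suppose the first distance estimate fails. Then some sequence of centered iterates converges to $(p^\star,v^\star)$ with $\Xi/\delta^2\to0$ and $\Delta/\delta\to\xi\neq0$. By~\eqref{eq:T2} we have $\xi\in\mathcal{C}$, and by~\eqref{eq:T3} we have $\xi^\top W^\star\xi\le0$. This contradicts SOSC.

  If SCS holds and the second estimate fails, we take instead a sequence with $\Xi/\delta\to0$. Again~\eqref{eq:T2} gives $A_+^\star\xi=0$. Hence $\xi^\top J^{\star\top}(\eta-\eta^\star)=\sum_{i\in\cN}v_i\,a_i^{\star\top}\xi=O(\Xi)$. Multiplying~\eqref{eq:T1} by $\xi^\top/\delta$ and taking limits yields $\xi^\top W^\star\xi=0$, a contradiction.

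  It remains to treat $\cB_0$. The multipliers at $x^\star$ form the polyhedron
  \[
    \big\{\bar\eta=(\bar y,\bar v)\;:\; J^{\star\top}(\bar\eta-\eta^\star)=0\;,\ \bar v\ge0\;,\ \bar v_\cN=0\big\}\;.
  \]
  By~\eqref{eq:T1}, $\eta$ violates these conditions by $O(\Xi^{1/2})$. Hoffman's lemma~\cite{hoffman} bounds the distance to a nonempty polyhedron by a constant times the violation. So there is a multiplier $\bar\eta$ with $\eta-\bar\eta=O(\Xi^{1/2})$, and in particular $\bar\eta-\eta^\star=o(1)$. Multiplying~\eqref{eq:T2} by $(\bar\eta-\eta^\star)^\top$ gives
  \[
    (\bar v-v^\star)^\top(s-s^\star)=o(\Xi)\;.
  \]
  In this sum the terms in $\cN$ vanish, and those in $\cB_+$ are $o(\Xi)$. The remaining terms $\bar v_is_i$, $i\in\cB_0$, are nonnegative, so each is $o(\Xi)$. Since $v_is_i\ge\alpha\Xi$, we get $\bar v_i\le v_i/2$ for small $\varepsilon$. Thus $v_i\le2(v_i-\bar v_i)=O(\Xi^{1/2})$. We also have $s_i=O(\Xi^{1/2})$ by~\eqref{eq:T2}. Using $v_is_i\ge\alpha\Xi$ once more,
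  \begin{equation}
    \label{eq:weak}
    s_i=\Theta(\Xi^{1/2})\;,\qquad v_i=\Theta(\Xi^{1/2})\qquad(i\in\cB_0)\;,
  \end{equation}
  which completes the proof.
\end{proof}

\subsection{Structured ill-conditioning}
\label{sec:structure}

\subsubsection{A model for the condensed matrix}
We call \emph{nominal weights} any numbers $w_i\ge1$ such that $1+d_i=\Theta(w_i)$ for all $i$, and $w_i=1$ on $\cN$. One can always take $w_i=1+d_i$ outside $\cN$. Suppose SOSC holds, the iterate is centered, and $\Gamma_{ii}=\Theta(\gamma)$ for all $i\in\cE$, with $\gamma\ge1$. Then Proposition~\ref{prop:central} allows the choice
\begin{equation}
  \label{eq:w}
  w_i=\gamma\ \ (i\in\cE)\;,\qquad w_i=\Xi^{-1}\ \ (i\in\cB_+)\;,\qquad w_i=1\ \ (i\in\cB_0\cup\cN)\;.
\end{equation}

We scan the constraints by nonincreasing nominal weight, breaking ties arbitrarily. A constraint $i$ is \emph{selected} if $a_i^\star$ is not in the span of the vectors $a_k^\star$ selected before it. Let $i_1,\dots,i_{\bar r}$ be the selected indices, where $\bar r=\rank J^\star$. We set $\omega_j=w_{i_j}$ for $j\le\bar r$ and $\omega_j=1$ for $\bar r<j\le n$, so that $\omega_1\ge\dots\ge\omega_n\ge1$.

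Only finitely many selections are possible. Hence there is a constant $\sigma_0>0$ such that any nonempty set of selected rows of the \emph{current} Jacobian $J$ has smallest singular value at least $\sigma_0$. Let $Q=[q_1\ \cdots\ q_n]$ be an orthogonal matrix whose first $j$ columns span the same space as $a_{i_1},\dots,a_{i_j}$, for each $j\le\bar r$. The model matrix is
\[
  P:=Q\,\diag(\omega_1,\dots,\omega_n)\,Q^\top\;.
\]

For $t>1$, let $\cL_t=\{i:w_i\ge t\}$ and $r(t)=\rank J^\star_{\cL_t}$. By construction, the selected indices in $\cL_t$ are $i_1,\dots,i_{r(t)}$, and $\omega_k\ge t$ if and only if $k\le r(t)$.

Finally, let $\rho=\|W^\star\|+2$, so that $W+\rho I\succeq I$. Shifting $K_\Gamma$ by $\rho I$ does not change its eigenvectors, and it lets us postpone the question of definiteness.

\begin{lemma}
  \label{lem:model}
  Let $\theta\in\{\frac12,1\}$, and suppose that
  \begin{equation}
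    \label{eq:R}
    t^\theta\,\sigma_{r(t)+1}(J_{\cL_t})=O(1)\qquad\text{uniformly in } t>1\;.
  \end{equation}
  Then, uniformly in $\xi\in\mathbb{R}^n$ and for every constraint $i$,
  \begin{equation}
    \label{eq:equiv}
    \|(K_\Gamma+\rho I)^\theta\xi\|=\Theta\big(\|P^\theta\xi\|\big)\;,\qquad
    w_i^\theta\,|a_i^\top\xi|=O\big(\|P^\theta\xi\|\big)\;.
  \end{equation}
\end{lemma}
\begin{proof}
  Let $M=K_\Gamma+\rho I$. Note that~\eqref{eq:R} for $\theta=1$ implies~\eqref{eq:R} for $\theta=\frac12$.

  \emph{Step 1: the rows of $J$.} We claim that
  \begin{equation}
    \label{eq:row}
    w_i^\theta\,|a_i^\top q_k|=O(\omega_k^\theta)\qquad\text{for all } i,k\;.
  \end{equation}
  This is clear if $w_i\le\omega_k$. Otherwise let $t=w_i>\omega_k\ge1$, so that $k>r(t)$. Put $\sigma=\sigma_{r(t)+1}(J_{\cL_t})$. The span of $q_1,\dots,q_{r(t)},q_k$ has dimension $r(t)+1$. By the Courant--Fischer theorem, it contains a unit vector $\zeta+bq_k$, with $\zeta$ in the span of $q_1,\dots,q_{r(t)}$, such that $\|J_{\cL_t}(\zeta+bq_k)\|\le\sigma$. The selected rows of $J_{\cL_t}$ are orthogonal to $q_k$, and $\zeta$ lies in their span. Hence $\sigma_0\|\zeta\|\le\sigma$. Using $1\le|b|+\|\zeta\|$, we get
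  \[
    \|J_{\cL_t}q_k\|\le\|J_{\cL_t}(bq_k)\|+\|J\|\|\zeta\|\le\sigma+2\|J\|\|\zeta\|=O(\sigma)\;.
  \]
  As $i\in\cL_t$, condition~\eqref{eq:R} gives $w_i^\theta|a_i^\top q_k|=O(1)$, which proves~\eqref{eq:row}. Expanding $\xi$ in the basis $Q$ yields the second estimate in~\eqref{eq:equiv}.

  \emph{Step 2: the exponent $\frac12$.} Since $I\preceq W+\rho I=O(1)$ and $J=O(1)$,
  \begin{equation}
    \label{eq:form}
    \xi^\top M\xi=\Theta\Big(\|\xi\|^2+\sum_iw_i(a_i^\top\xi)^2\Big)\;.
  \end{equation}
  By Step~1 with $\theta=\frac12$, this is $O(\xi^\top P\xi)$. For the converse, let $B$ be the matrix of the selected rows, $Q_1=[q_1\ \cdots\ q_{\bar r}]$ and $\Sigma=\diag(\omega_1,\dots,\omega_{\bar r})$. Then $B=RQ_1^\top$, where $R$ is lower triangular and $\|R^{-1}\|\le1/\sigma_0$. Because the $\omega_j$ are nonincreasing, each entry of $\Sigma^{1/2}R^{-1}\Sigma^{-1/2}$ is no larger in modulus than the same entry of $R^{-1}$. Therefore
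  \[
    \xi^\top P\xi\le\|\xi\|^2+\|\Sigma^{1/2}R^{-1}B\xi\|^2
    =O\big(\|\xi\|^2+\|\Sigma^{1/2}B\xi\|^2\big)=O(\xi^\top M\xi)\;,
  \]
  by~\eqref{eq:form}. We have shown that $c_1P\preceq M\preceq c_2P$ for two positive constants. This is the first estimate in~\eqref{eq:equiv} for $\theta=\frac12$.

  \emph{Step 3: the exponent $1$.} By~\eqref{eq:row} with $\theta=1$,
  \[
    \|Mq_k\|\le\|W+\rho I\|+\sum_id_i\,|a_i^\top q_k|\,\|a_i\|=O(\omega_k)\;.
  \]
  So all the singular values of $MP^{-1}$ are $O(1)$. Their product is $\det M/\det P$, which is at least $c_1^n$ by Step~2. Hence each of them is $\Theta(1)$, that is, $\|M\xi\|=\Theta(\|P\xi\|)$.
\end{proof}

\subsubsection{Eigenvalues and invariant subspaces of $K_\Gamma$}
Centrality ties the weights of the inequalities to the distance to $x^\star$. Nothing does so for $\gamma$, and we therefore use the condition
\begin{equation}
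  \label{eq:G}
  \gamma^\theta\,\sigma_{r_g+1}(G)=O(1)\;.
\end{equation}
It holds for every $\gamma$ if $G$ has constant rank near $x^\star$, in particular if $G^\star$ has full row rank. Moreover, $\sigma_{r_g+1}(G)=O(\|x-x^\star\|)$. By Proposition~\ref{prop:central}, it thus holds for arbitrary equalities in cases (b) and (c) below whenever $\gamma=O(\Xi^{-1})$.

\begin{theorem}[Spectral structure of $K_\Gamma$]
  \label{thm:main}
  Consider one of the following three cases.
  \begin{enumerate}
    \item[(a)] CRCQ holds and $\theta=1$. The iterate, $\Gamma$ and the nominal weights are arbitrary.
    \item[(b)] SOSC and SCS hold, and $\theta=1$.
    \item[(c)] SOSC holds and $\theta=\frac12$.
  \end{enumerate}
  In cases (b) and (c), suppose that the iterate is centered, that $\Gamma_{ii}=\Theta(\gamma)$ with $\gamma\ge1$ satisfying~\eqref{eq:G}, and use the weights~\eqref{eq:w}. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K_\Gamma$, with orthonormal eigenvectors $u_1,\dots,u_n$. Then:
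  \begin{enumerate}
    \item[(i)] The estimates~\eqref{eq:equiv} hold.
    \item[(ii)] For every $j$, we have $\lambda_j+\rho=\Theta(\omega_j)$.
    \item[(iii)] For every $j$ and $k$, we have $q_j^\top u_k=O\big(\min(\omega_j/\omega_k,\ \omega_k/\omega_j)^\theta\big)$.
    \item[(iv)] For $0<k<n$, let $Y=[q_1\ \cdots\ q_k]$ and $Z=[q_{k+1}\ \cdots\ q_n]$. The invariant subspaces spanned by $u_1,\dots,u_k$ and by $u_{k+1},\dots,u_n$ have orthonormal bases $\widetilde Y$ and $\widetilde Z$ with
    \[
      \|Y-\widetilde Y\|+\|Z-\widetilde Z\|=O\big((\omega_{k+1}/\omega_k)^\theta\big)\;.
    \]
  \end{enumerate}
\end{theorem}
\begin{proof}
  To prove (i), we verify~\eqref{eq:R}. In case (a), we have $\cL_t\subseteq\cE\cup\cB$ for $t>1$. So $J_{\cL_t}$ has rank $r(t)$, and the left-hand side of~\eqref{eq:R} vanishes. In cases (b) and (c), Weyl's inequality and Proposition~\ref{prop:central} give
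  \[
    \sigma_{r(t)+1}(J_{\cL_t})\le\|J-J^\star\|=O(\Xi^\theta)\;,
  \]
  which settles $t\le\Xi^{-1}$. If $\Xi^{-1}<t\le\gamma$, then $\cL_t=\cE$ and~\eqref{eq:G} applies. If $t>\smax$, then $\cL_t$ is empty.

  By (i), the quadratic forms of $(K_\Gamma+\rho I)^{2\theta}$ and $P^{2\theta}$ agree up to constant factors. The Courant--Fischer theorem gives (ii). Applying (i) to $u_k$ and to $q_j$, we find
  \begin{align*}
    \omega_j^\theta\,|q_j^\top u_k|&\le\|P^\theta u_k\|=O\big((\lambda_k+\rho)^\theta\big)\;,\\
    (\lambda_k+\rho)^\theta\,|q_j^\top u_k|&\le\|(K_\Gamma+\rho I)^\theta q_j\|=O(\omega_j^\theta)\;.
  \end{align*}
  Together with (ii), this proves (iii).

  For (iv), let $U_L=[u_1\ \cdots\ u_k]$ and $U_S=[u_{k+1}\ \cdots\ u_n]$. By (iii), both $U_S^\top Y$ and $U_L^\top Z$ are $O((\omega_{k+1}/\omega_k)^\theta)$. Take a polar decomposition $U_L^\top Y=XT$, with $X$ orthogonal and $0\preceq T\preceq I$, and set $\widetilde Y=U_LX$. Then
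  \[
    (Y-\widetilde Y)^\top(Y-\widetilde Y)=2(I-T)\preceq2(I-T^2)=2\,Y^\top U_SU_S^\top Y\;.
  \]
  This bounds $Y-\widetilde Y$. The same construction applies to $Z$.
\end{proof}

\subsubsection{Positive definiteness}
Theorem~\ref{thm:main} shows that the small eigenvalues are bounded. A Cholesky factorization also needs them to be positive. Under SSOSC this follows from a classical argument. Under SOSC alone, $W^\star$ may be indefinite on $\Ker A_+^\star$, and the weakly active constraints only add terms of order one. We show that these terms suffice if there are at most two of them.

\begin{theorem}[Uniform definiteness of $K_\Gamma$]
  \label{thm:pos}
  Suppose that either
  \begin{enumerate}
    \item[(P1)] SSOSC holds, or
    \item[(P2)] SOSC holds, $|\cB_0|\le2$, and the iterate is centered.
  \end{enumerate}
  Then there are constants $\gamma_0\ge1$ and $c_0>0$ such that $K_\Gamma\succeq c_0I$ whenever $\Gamma\succeq\gamma_0I$. For such $\Gamma$, the shift $\rho$ can be omitted in Theorem~\ref{thm:main}.
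\end{theorem}
\begin{proof}
  Suppose no such constants exist, however small $\varepsilon$ is. Then there are iterates converging to $(p^\star,v^\star)$, matrices $\Gamma$ with $\min_i\Gamma_{ii}\to\infty$, and unit vectors $\xi_k\to\xi$ such that $\limsup_k\xi_k^\top K_\Gamma\xi_k\le0$. The matrix $W$ is bounded and $d_i\to\infty$ on $\cE\cup\cB_+$. Hence $A_+^\star\xi=0$ and $\xi^\top W^\star\xi\le0$. This contradicts (P1). It also contradicts (P2) if $|\cB_0|\le1$, because $\xi$ or $-\xi$ then lies in $\mathcal{C}$.

  Assume now (P2), and label the weakly active constraints $\cB_0=\{1,2\}$. By Proposition~\ref{prop:central} and~\eqref{eq:weak}, along a subsequence,
  \[
    \Xi^{-1/2}(x-x^\star)\to\hat x\;,\qquad \Xi^{-1/2}s_i\to\hat s_i>0\;,\qquad \Xi^{-1/2}v_i\to\hat v_i>0\qquad(i=1,2)\;.
  \]
  We divide~\eqref{eq:T1} and~\eqref{eq:T2} by $\Xi^{1/2}$, multiply the former by $\zeta^\top$ for $\zeta\in\Ker A_+^\star$, and take limits. This gives
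  \begin{equation}
    \label{eq:blowup}
    A_+^\star\hat x=0\;,\qquad a_i^{\star\top}\hat x=-\hat s_i\;,\qquad
    \zeta^\top W^\star\hat x=-\sum_{i=1}^2\hat v_i\,a_i^{\star\top}\zeta\quad(\zeta\in\Ker A_+^\star)\;.
  \end{equation}
  Let $\pi_i=\hat s_i\hat v_i>0$ and $t_i=-a_i^{\star\top}\xi/\hat s_i$. We may assume $\pi_1\ge\pi_2$. Since $d_i(a_i^\top\xi_k)^2\to\pi_it_i^2$ for $i=1,2$, and the other terms of the sum in~\eqref{eq:K} are semidefinite,
  \[
    \Phi:=\xi^\top W^\star\xi+\pi_1t_1^2+\pi_2t_2^2\le0\;.
  \]
  By~\eqref{eq:blowup}, we have $\xi^\top W^\star\hat x=\pi_1t_1+\pi_2t_2$ and $\hat x^\top W^\star\hat x=\pi_1+\pi_2$. Setting $\xi'=\xi-t_1\hat x$ and expanding, we obtain the identity
  \[
    \Phi=\xi'^\top W^\star\xi'+2(\pi_1-\pi_2)\,t_1^2+\pi_2\,(t_1+t_2)^2\;.
  \]
  Now $A_+^\star\xi'=0$ and $a_1^{\star\top}\xi'=0$, so $\xi'$ or $-\xi'$ lies in $\mathcal{C}$. By SOSC, $\Phi\le0$ forces $\xi'=0$ and $t_1+t_2=0$. But $\xi=t_1\hat x$ implies $t_2=t_1$. Hence $t_1=0$ and $\xi=0$, a contradiction.

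  Finally, $K_\Gamma\succeq c_0I$ implies $\lambda_j=\Theta(\lambda_j+\rho)$ for all $j$, so the shift can be omitted.
\end{proof}

\begin{corollary}
  \label{cor:clusters}
  In case (c) of Theorem~\ref{thm:main}, and for $\gamma$ larger than a constant, the spectrum of $K_\Gamma$ consists of the following groups:
  \begin{center}
    \begin{tabular}{lccc}
      \toprule
      number of eigenvalues that are & $\Theta(\gamma)$ & $\Theta(\Xi^{-1})$ & $O(1)$\\
      \midrule
      if $\gamma\ge\Xi^{-1}$ & $r_g$ & $r-r_g$ & $n-r$\\
      if $\gamma\le\Xi^{-1}$ & $r-r_h$ & $r_h$ & $n-r$\\
      \bottomrule
    \end{tabular}
  \end{center}
  If $0<r<n$, the error in Theorem~\ref{thm:main}\,(iv) for $k=r$ is $O(\smin^{-1/2})$. It is $O(\smin^{-1})$ if (a) or (b) also applies. Under (P1) or (P2), the last $n-r$ eigenvalues are positive and $\Theta(1)$. If moreover $r_g,r_h\ge1$ and $r<n$, then $\cond(K_\Gamma)=\Theta(\smax)$.
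\end{corollary}
\begin{proof}
  With the weights~\eqref{eq:w}, the selection first takes a basis of the heavier of the two blocks $\cE$ and $\cB_+$. It then completes this basis to $r$ vectors using the other block, and all later weights equal $1$. This determines the $\omega_j$. The claims follow from Theorems~\ref{thm:main} and~\ref{thm:pos}, since $\rho$ is negligible against $\smin$ for large $\gamma$ and small $\varepsilon$.
\end{proof}

We make three comments on these results.
\begin{enumerate}
\item Under LICQ, SCS and SOSC, we have $r=\ell$, and $q_1,\dots,q_\ell$ span $\range(A^\top)$. Conditions~\eqref{eq:G} and (P1) hold. We recover the theorem of~\cite{pacaud}, and we learn in addition how its large space splits in two.
\item Weakly active and redundant constraints create no additional large eigenvalue. This holds even though the current matrix $A_+$ may have rank greater than $r$.
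\item For $\theta=1$ and $k>r$, the estimates~\eqref{eq:equiv} give $Gu_k=O(\gamma^{-1})$ and $J_{\cB_+}u_k=O(\Xi)$. The subspace bound of~\cite{pacaud} gives only $O(\smin^{-1})$ for both products.
\end{enumerate}

\subsection{Solution of the condensed KKT system}
\label{sec:methods}

\subsubsection{Solution with HyKKT}
The Schur complement can be invertible only if $G$ has full row rank, so we use the following setting. No independence is required of the inequalities.

\begin{assumption}
  \label{hyp:hykkt}
  The iterate is centered, (P1) or (P2) holds, $G^\star$ has full row rank $m_e\ge1$, and $\gamma\ge\gamma_0$. We set $\theta=1$ if CRCQ or SCS holds, and $\theta=\frac12$ otherwise.
\end{assumption}

\paragraph{Spectrum of the Schur complement.}
At a fixed iterate, $\gamma S_\gamma\to I$ as $\gamma\to\infty$~\cite[Theorem~4]{regev}. Whether this convergence is uniform over the iterates depends on the integer
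\[
  m_d:=m_e+r_h-r=\dim\big(\range(G^{\star\top})\cap\range(J_{\cB_+}^{\star\top})\big)\;.
\]

\begin{proposition}
  \label{prop:schur}
  Under Assumption~\ref{hyp:hykkt}, the matrix $\gamma S_\gamma$ has $m_e-m_d$ eigenvalues equal to $1+O(\gamma^{-1})$. Its other $m_d$ eigenvalues are $\Theta\big(\gamma\Xi/(1+\gamma\Xi)\big)$. Moreover,
  \[
    \cond(S_\gamma)=\Theta\Big(1+\frac1{\gamma\Xi}\Big)\quad\text{if }0<m_d<m_e\;,\qquad
    \cond(S_\gamma)=\Theta(1)\quad\text{otherwise}\;.
  \]
\end{proposition}
\begin{proof}
  We first consider $K_{\gamma_0}$. As $\gamma_0$ is a constant, we can apply case (c) of Theorem~\ref{thm:main} with nominal weight $1$ on the equalities. Then $P=\Xi^{-1}\Pi+(I-\Pi)$, where $\Pi$ is the orthogonal projector onto the span of the $r_h$ gradients selected in $\cB_+$. By Theorem~\ref{thm:pos}, the quadratic forms of $K_{\gamma_0}$ and $P$ agree up to constants, and so do those of their inverses. Since $\|G^\top\zeta\|=\Theta(\|\zeta\|)$,
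  \[
    \zeta^\top S_{\gamma_0}\zeta=\Theta\big(\Xi\|\zeta\|^2+\|(I-\Pi)G^\top\zeta\|^2\big)\;.
  \]
  Let $\Pi^\star$ be the orthogonal projector onto $\range(J_{\cB_+}^{\star\top})$, and let $F=(I-\Pi^\star)G^{\star\top}$. The selected gradients are uniformly independent, so $\Pi-\Pi^\star=O(\|x-x^\star\|)$. Hence $(I-\Pi)G^\top-F=O(\Xi^{1/2})$, and
  \[
    \zeta^\top S_{\gamma_0}\zeta=\Theta\big(\Xi\|\zeta\|^2+\|F\zeta\|^2\big)\;.
  \]
  The matrix $F$ is fixed and its kernel has dimension $m_d$. Thus $S_{\gamma_0}^{-1}$ has $m_d$ eigenvalues that are $\Theta(\Xi^{-1})$, and its other eigenvalues are $\Theta(1)$.

  As in~\cite{golub}, the Woodbury formula gives $S_\gamma^{-1}=S_{\gamma_0}^{-1}+(\gamma-\gamma_0)I$. Each eigenvalue $t$ of $S_{\gamma_0}^{-1}$ therefore yields the eigenvalue $\gamma/(\gamma-\gamma_0+t)$ of $\gamma S_\gamma$. Since $t$ is bounded away from zero, $\gamma-\gamma_0+t=\Theta(\gamma+t)$. All the claims follow.
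\end{proof}

Thus a fixed $\gamma$ keeps $S_\gamma$ well conditioned under LICQ. If $0<m_d<m_e$, this requires $\gamma$ to grow at least like $\Xi^{-1}$.

\paragraph{Accuracy of the Schur complement.}
We use the error model of~\cite[Sections~4.2--4.3]{pacaud}. The computed Jacobian is $\widehat G=G+O(\ur)$. Assembling $K_\gamma$ and solving with a backward-stable factorization replace $K_\gamma$ by $\widehat K_\gamma=K_\gamma+E$, with $E=O(\ur\smax)$. Let $\widehat S_\gamma=\widehat G\widehat K_\gamma^{-1}\widehat G^\top$.

\begin{proposition}
  \label{prop:round}
  Under Assumption~\ref{hyp:hykkt}, if $\ur\smax$ is smaller than a suitable constant, then
  \[
    \widehat S_\gamma=S_\gamma+O\big(\ur\,\smax\,\gamma^{-2\theta}\big)\;.
  \]
\end{proposition}
\begin{proof}
  Theorems~\ref{thm:main} and~\ref{thm:pos} give $K_\gamma^{-1}=O(1)$ and $\gamma^\theta\|G\xi\|=O(\|K_\gamma^\theta\xi\|)=O(\|K_\gamma\xi\|)$. Hence $GK_\gamma^{-1}=O(\gamma^{-\theta})$. For small $\ur\smax$ we have $\|K_\gamma^{-1}E\|\le\frac12$, and
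  \[
    \widehat K_\gamma^{-1}=K_\gamma^{-1}-K_\gamma^{-1}E'K_\gamma^{-1}\;,\qquad
    E':=E\,(I+K_\gamma^{-1}E)^{-1}=O(\ur\smax)\;.
  \]
  It follows that $G\widehat K_\gamma^{-1}G^\top=S_\gamma+O(\ur\smax\gamma^{-2\theta})$, and that $G\widehat K_\gamma^{-1}$ and $\widehat K_\gamma^{-1}G^\top$ are $O(\gamma^{-\theta})$. Replacing $G$ by $\widehat G$ adds an error $O(\ur\gamma^{-\theta}+\ur^2)$. This is within the stated bound, because $\gamma^\theta\le\smax\le\ur^{-1}$.
\end{proof}

For $\gamma=\Theta(\Xi^{-1})$, the bound obtained in~\cite{pacaud} under LICQ and SCS is $O(\ur)$. Proposition~\ref{prop:round} gives the same bound with neither condition, and $O(\Xi\ur)$ with either one. If $\theta=1$ and $\gamma\ge\Xi^{-1}$, the error is $O(\ur\|S_\gamma\|)$, the order of the error made by merely rounding $S_\gamma$.

\subsubsection{Solution with LiftedKKT}
In~\cite{pacaud}, $K_\tau$ is analyzed by viewing the relaxed problem as an instance without equalities. The constants then depend on $\tau$, since the inactive slacks $s_i^\pm$ are at most $2\tau$. We work instead near the solution of the original problem~\eqref{eq:nlp}, with $\varepsilon$ independent of $\tau$. An iterate is \emph{centered for the relaxed problem} if~\eqref{eq:central} holds with $g(x)$ replaced by $g(x)+\chi$, and
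\[
  \|y-v^++v^-\|\le C\,\Xi\;,\qquad \alpha\,\Xi\le s_i^\pm v_i^\pm\le\beta\,\Xi\quad(i\in\cE)\;.
\]

\begin{proposition}
  \label{prop:lifted}
  Suppose $r_g\ge1$ and the iterate is centered for the relaxed problem.
  \begin{enumerate}
    \item[(i)] The weights~\eqref{eq:Gammatau} satisfy $\Gamma_{ii}=\Theta\big(\Xi/\tau^2+y_i^2/\Xi\big)$.
    \item[(ii)] Suppose SOSC holds, $G$ has constant rank near $x^\star$, and $\tau=O(\Xi)$. Then $K_\tau$ has $r_g$ eigenvalues that are $\Theta(\Xi/\tau^2)$, $r-r_g$ that are $\Theta(\Xi^{-1})$, and $n-r$ that are $O(1)$. If also $r<n$, and SSOSC holds or $|\cB_0|\le2$, then
    \[
      \cond(K_\tau)=\Theta(\Xi/\tau^2)\;.
    \]
    \item[(iii)] Suppose CRCQ and SSOSC hold, $\rank A^\star<n$, and $y_i^\star\neq0$ for all $i\in\cE$. Then, whatever the ratio $\tau/\Xi$,
    \[
      \cond(K_\tau)=\Theta\big(\Xi/\tau^2+1/\Xi\big)\;.
    \]
  \end{enumerate}
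\end{proposition}
\begin{proof}
  Both slacks $s_i^\pm$ are at most $2\tau$, and one of them is at least $\tau$. Hence $\min(v_i^+,v_i^-)=\Theta(\Xi/\tau)$. Since $|v_i^+-v_i^-|=|y_i|+O(\Xi)$ and $\Xi\le\Xi/\tau$,
  \[
    \max(v_i^+,v_i^-)=\min(v_i^+,v_i^-)+|v_i^+-v_i^-|=\Theta\big(\Xi/\tau+|y_i|\big)\;.
  \]
  As $v_i^\pm/s_i^\pm=\Theta\big((v_i^\pm)^2/\Xi\big)$, this proves (i).

  If $\tau=O(\Xi)$, then $g(x)=O(\Xi)$. So the iterate is centered for~\eqref{eq:nlp}, with a larger constant $C$. By (i), $\Gamma_{ii}=\Theta(\gamma)$ with $\gamma=\Xi/\tau^2$, and $\Xi^{-1}=O(\gamma)$. Corollary~\ref{cor:clusters} gives (ii).

  In (iii), all the equality weights are $\Theta(\Xi/\tau^2+1/\Xi)$, so $\Gamma\succeq\gamma_0I$ for small $\varepsilon$. The inequality weights are $v_i^2/(s_iv_i)=O(1/\Xi)$. Hence $\omega_1=\Theta(\Xi/\tau^2+1/\Xi)$. Moreover $\omega_n=1$, because $\rank A^\star<n$. We conclude with case (a) of Theorem~\ref{thm:main} and Theorem~\ref{thm:pos}.
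\end{proof}

In practice $\tau$ is set to the solver tolerance~\cite{pacaud,shin}, so most iterations have $\Xi\ge\tau$. In that range, the condition number in (ii) exceeds $\Xi^{-1}$ by a factor of order $(\Xi/\tau)^2$, and its order \emph{decreases} as the method converges. Choosing $\tau$ proportional to $\Xi$ brings it back to $\Theta(\Xi^{-1})$.

\section{Sharpness of the results}
\label{sec:sharp}
We first characterize when centrality can be dropped. We then give examples at centered iterates.

\subsection{Arbitrary iterates}
\begin{proposition}
  \label{prop:converse}
  Take $w_i=1+d_i$ outside $\cN$. Conclusion (ii) of Theorem~\ref{thm:main} holds for all iterates and all $\Gamma$ if and only if CRCQ holds. The bound $K_\Gamma\succeq c_0I$ of Theorem~\ref{thm:pos} holds for all iterates if and only if SSOSC holds.
\end{proposition}
\begin{proof}
  Sufficiency has been proved in both cases. Let $\cL\subseteq\cE\cup\cB$, with $k:=\rank J_\cL^\star<n$. Fix an iterate, and let $d_i=t\to\infty$ for $i\in\cL$ by decreasing $s_i$ or increasing $\Gamma_{ii}$. At most $k$ selected indices lie in $\cL$, so $\omega_{k+1}$ stays bounded. On the other hand, $\lambda_{k+1}+\rho\ge t\,\sigma_{k+1}(J_\cL)^2$. Conclusion (ii) thus forces $\rank J_\cL\le k$ for all $x$ near $x^\star$. Since the rank is lower semicontinuous, CRCQ follows.

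  For the second claim, take $(x,y,z)=(x^\star,y^\star,z^\star)$, fix $s>0$, and let $v\to v^\star$. For $\xi\in\Ker A_+^\star$, we get $c_0\|\xi\|^2\le\xi^\top K_\Gamma\xi\to\xi^\top W^\star\xi$, which gives SSOSC.
\end{proof}

\subsection{Centered iterates}
In each example, $x^\star=0$, $z=v$, and the parameter $t>0$ tends to zero.

\begin{example}[The exponent cannot exceed $1$]
  Minimize $\frac12\|x\|^2+x_1+x_2$ on $\mathbb{R}^2$ subject to $x_1=0$ and $-x_1-x_2\le0$. LICQ, SCS and SOSC hold. The central path is $x=(0,t)$, $s=y=t$, $v=1+t$. With $d=v/s=\Theta(\Xi^{-1})$,
  \[
    K_\gamma=\begin{bmatrix}1+\gamma+d & d\\ d& 1+d\end{bmatrix}\;.
  \]
  For $\gamma>\Xi^{-1}$ we have $q_1=\pm(1,0)$. The angle $\phi$ between the lines spanned by $q_1$ and $u_1$ satisfies $\tan2\phi=2d/\gamma$. Hence $\phi=\Theta(\omega_2/\omega_1)$.
\end{example}

\begin{example}[The exponent $\frac12$ is optimal in case (c)]
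  Minimize $5x_1$ subject to $-x_1\le0$, $\frac12x_2^2-x_1\le0$ and $-x_2\le0$. This convex problem satisfies MFCQ, and SSOSC holds at $v^\star=(2,3,0)$. The points $x=(\frac32t^2,t)$, $s=(\frac32t^2,t^2,t)$, $v=(2,3,3t)$ lie on the central path, with $\Xi=3t^2$. We have $r=1$ and
  \[
    K_\Gamma=\begin{bmatrix}13/(3t^2) & -3/t\\ -3/t & 9\end{bmatrix}\;.
  \]
  The eigenvector $u_1$ has slope $-\frac9{13}t+O(t^3)$. The two strongly active gradients have slopes $0$ and $-t$. Whichever is selected, its angle with the line spanned by $u_1$ is $\Theta(\Xi^{1/2})$.
\end{example}

\begin{example}[Three weakly active constraints]
  Minimize $\frac12x^\top Wx$ subject to $-x\le0$, where
  \[
    W=\begin{bmatrix}1&-2&2\\-2&5&-2\\2&-2&1\end{bmatrix}\;,\qquad
    x^\top Wx=(x_1-2x_2+x_3)^2+x_2^2+2x_1x_3\;.
  \]
  The form is positive for nonzero $x\ge0$, so SOSC holds. LICQ holds too, and $|\cB_0|=3$. With $e=(1,1,1)$ we have $We=e$, so $x=s=v=te$ lies on the central path. There, $K_\Gamma=W+I$ annihilates $(1,0,-1)$. The condensed matrix is singular along the whole path, and the number two in (P2) cannot be increased.
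\end{example}

\begin{example}[SOSC cannot be omitted in cases (b) and (c)]
  Minimize $2x_1+x_2^4+x_3^4$ subject to $\pm x_2x_3-x_1\le0$. The origin is a strict minimizer, and MFCQ and SCS hold with $v^\star=(1,1)$. The iterates $x=(t^3,t,0)$, $s=(t^3,t^3)$, $v=v^\star$ are centered with $\Xi=t^3$ and $C=4$. Here $K_\Gamma=\diag(2t^{-3},12t^2,2t^{-1})$. Thus $\lambda_2=2\,\Xi^{-1/3}$, although $\omega_2=1$.
\end{example}

\begin{example}[Condition~\eqref{eq:G} cannot be omitted]
  Minimize $\frac12x^2$ on $\mathbb{R}$ subject to $\frac12x^2=0$ and $-x\le0$. SSOSC holds at $y^\star=v^\star=0$. The iterates $x=s=v=t$, $y=0$ are centered with $\Xi=t^2$. We have $r_g=0$, $\omega_1=1$ and $K_\gamma=2+\gamma\,\sigma_1(G)^2$. So Theorem~\ref{thm:main}\,(ii) holds exactly when~\eqref{eq:G} holds with $\theta=\frac12$.
\end{example}

\section{Conclusion}
The ill-conditioning of the condensed KKT matrix remains structured at degenerate solutions. At centered iterates under SOSC, and subject to~\eqref{eq:G}, the three ranks $r_g$, $r_h$ and $r$ determine the number and the orders of the large eigenvalues. Degeneracy does have a cost. It can halve the exponent in the subspace bound, make the matrix singular once three constraints are weakly active, and create outliers in the Schur complement. The estimates suggest taking $\gamma=\Theta(\Xi^{-1})$ in HyKKT and $\tau=\Theta(\Xi)$ in LiftedKKT. Our analysis is local and its constants depend on the problem, so the practical value of these choices remains to be tested on large instances.

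\end{document}
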